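\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\textnormal{SNR}}
\newcommand{\Ss}{\mathcal{S}_{\textnormal{noise}}}
\newcommand{\Ni}{\mathcal{N}_i}

\title{Averaging is Enough: A Short Proof of Perfect Node Classification\\ by Multi-layer GATs in Contextual Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep graph networks can classify nodes whose individual features are almost pure noise, but proving this for all nodes at once is delicate, because every layer reuses the same random graph. The main theorem of Ma et al.\ (2025) states that, in a Contextual Stochastic Block Model (CSBM) with $n$ nodes and degrees of order $\log^2 n$, a multi-layer Graph Attention Network (GAT) achieves \emph{perfect node classification} when the signal-to-noise ratio (SNR) is $\omega(\sqrt{\log n}/\sqrt[3]{n})$. We give a short, self-contained proof whose only cited tool is the matrix Bernstein inequality. A one-line estimate for the random walk on the graph bounds both the feature noise and the effect of deleting a node, and an induction over the layers does the rest. The same proof lowers the required SNR to $n^{-1/2+o(1)}$, and no classifier can improve this exponent.
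\end{abstract}

\section{Introduction}

A graph neural network classifies a node by repeatedly combining the features of its neighbors. Graph convolution \citep{kipf} uses weights fixed by the graph, whereas a Graph Attention Network (GAT) \citep{gat} lets the weights depend on the features. The two are often compared on the Contextual Stochastic Block Model (CSBM) \citep{csbm}, a two-community random graph with Gaussian node features. In this model, one attention layer classifies every node correctly when the signal-to-noise ratio (SNR) of the features is $\omega(\sqrt{\log n})$ \citep{retro}. The headline result of \citet[Theorem~4]{ma} is that a multi-layer GAT needs only $\SNR=\omega(\sqrt{\log n}/\sqrt[3]{n})$.

The networks in question have depth growing with $n$. Each averaging layer shrinks the class signal by a constant factor, while an error made in an early layer need not shrink with it. One-layer estimates therefore cannot simply be iterated. This leads to the question studied here: \textbf{Is there a short argument that follows the signal at every node through a growing number of layers?}

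\paragraph{Main Contributions}
\begin{itemize}
\item We prove the theorem of \citet{ma} in full, for their attention mechanism and their design of convolution layers followed by one attention layer (Corollary~\ref{cor}). The proof uses no moment formulas for attention, no counting of walks or neighborhoods, no diameter bound and no eigenvector perturbation theory.
\item With no extra work, the proof gives the weaker requirement $\SNR\ge n^{-1/2+o(1)}$, covers denser graphs, and allows any attention intensity in the last layer, including zero (Theorem~\ref{thm}). The exponent $1/2$ is optimal (Remark~\ref{rem}).
\end{itemize}

\subsection{Related Works}

The two works nearest to ours are \citet{ma} and \citet{wu}. The latter estimates the means and variances of features under repeated graph convolution, obtaining the variances by counting higher-order neighbors. The former combines that variance estimate with its own one-layer results. We know of no other proof of its theorem, and we compare the two arguments in Section~\ref{sec:disc}.

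Guarantees for all nodes at growing depth are known for \emph{corrected} convolutions, from which the leading rank-one component has been subtracted. \citet{wang} treat the unnormalized operator for intra-class edge probability $p\ge\log^3 n/n$, using high moments and path counting. \citet{chen26} treat the normalized operator for $p\ge C\log^B n/n$ with $B>4$, by expanding the degree factors and counting decorated walks. Both reach an SNR of order $\sqrt{\log n/n}$, which is smaller than ours by a factor $n^{o(1)}$. Neither covers the uncorrected layers or the density $\log^2 n/n$ needed here.

In community detection, \citet{becchetti} show that repeated neighborhood averaging recovers the communities exactly in regular clustered graphs and approximately in the stochastic block model. Like them, we use the conservation of the degree-weighted mean. Our way of handling dependence is the known \emph{leave-one-out} method. It was applied to power iterates by \citet{zhong}, to Markov transition matrices by \citet{chen19}, and to eigenvectors of block models by \citet{abbe} and \citet{deng}. What we add is the observation that, for averaging layers, the leave-one-out comparison follows at once from the estimate already needed for the feature noise.

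\section{Preliminaries and Problem Setup}

\paragraph{Notations:}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $e_j$ for the standard basis vectors. The vector norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\|\cdot\|$ is the spectral norm of a matrix. Logarithms are natural. A simple graph on $[n]$ has adjacency matrix $\A$, neighborhoods $\Ni$, degrees $d_i=|\Ni|$ and degree matrix $D=\operatorname{diag}(d_1,\dots,d_n)$. The setup below is that of \citet{ma}.

\subsection{Contextual Stochastic Block Model (CSBM)}

The labels $s_1,\dots,s_n\in\{-1,1\}$ are independent and uniform. Given $s$, each pair of distinct nodes is joined independently, with probability $p$ if the labels agree and $q$ otherwise. The feature vector is
\[
X=\mu s+\sigma g,
\]
where $\mu,\sigma>0$ and $g\sim N(0,I_n)$ is independent of $(s,\A)$. We denote this by $(\A,X)\sim\textnormal{CSBM}(p,q,\mu,\sigma)$. All four parameters may depend on $n$.

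\subsection{Graph Convolution and Graph Attention Mechanism}

For an \emph{attention intensity} $t\ge0$, let $\Psi_t(u,v)=t$ if $uv\ge0$ and $\Psi_t(u,v)=-t$ otherwise. The $L$-layer GAT with intensities $t_1,\dots,t_L$ starts from $X^0=X$, computes
\begin{equation}\label{eq:gat}
X^{l}_i=\frac{\sum_{j\in\Ni}\exp\big(\Psi_{t_l}(X^{l-1}_i,X^{l-1}_j)\big)\,X^{l-1}_j}{\sum_{j\in\Ni}\exp\big(\Psi_{t_l}(X^{l-1}_i,X^{l-1}_j)\big)},\qquad l\in[L],
\end{equation}
and outputs $\operatorname{sgn}(X_i^L)$ at node $i$. A layer of intensity zero is a graph convolution: it multiplies its input by the random-walk matrix $P\triangleq D^{-1}\A$. With probability $1-o(1)$ our graphs have no isolated nodes, so the convention at such nodes is immaterial.

\subsection{Perfect Node Classification}

\begin{definition}[Perfect node classification]
A network achieves \textbf{perfect node classification} if, with probability $1-o(1)$, its output at node $i$ equals $s_i$ for every $i\in[n]$.
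\end{definition}

\section{Main Results}

Section~\ref{sec:thm} states the theorem and Section~\ref{sec:why} explains its proof, which is given in full in the appendices. As in \citet{ma}, the SNR and the \emph{structure noise} are
\[
\SNR\triangleq\frac{\mu}{\sigma},\qquad \Ss\triangleq\frac{p+q}{p-q}.
\]

\paragraph{Assumption 1.} $p,q=\Omega(\log^2 n/n)$, $p>q$ and $\Ss=O(1)$.

\subsection{Perfect Node Classification in Multi-layer GATs}\label{sec:thm}

\begin{theorem}\label{thm}
Let $(\A,X)\sim\textnormal{CSBM}(p,q,\mu,\sigma)$ satisfy Assumption~1, and let $L=\lfloor 2\log n/\log\log n\rfloor$. If
\begin{equation}\label{eq:snr}
\SNR\ \ge\ 17\,(4\Ss)^{L}\,\frac{\log n}{\sqrt n},
\end{equation}
then the $L$-layer GAT with $t_1=\dots=t_{L-1}=0$ and any $t_L\ge0$ achieves perfect node classification.
\end{theorem}

Since $L=o(\log n)$, the right side of Eqn.~\ref{eq:snr} is $n^{-1/2+o(1)}$, which is $o(\sqrt{\log n}/\sqrt[3]{n})$. The following statement is therefore a special case.

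\begin{corollary}[Theorem 4 of \citealp{ma}]\label{cor}
Let $p=a\log^2 n/n$ and $q=b\log^2 n/n$ with constants $a>b>0$. If $\SNR=\omega(\sqrt{\log n}/\sqrt[3]{n})$, then some multi-layer GAT achieves perfect node classification on $\textnormal{CSBM}(p,q,\mu,\sigma)$.
\end{corollary}

\begin{remark}\label{rem}
Every classifier based on $(\A,X)$ needs $\SNR=\omega(n^{-1/2})$. Indeed, suppose it is also told the unordered pair $\{s,-s\}=\{u,-u\}$. Given this pair and $\A$, the cases $s=u$ and $s=-u$ are equally likely. The best test between $N(\mu u,\sigma^2I_n)$ and $N(-\mu u,\sigma^2I_n)$ is $\operatorname{sgn}(u^TX)$, and it errs with probability $\Pr\{N(0,1)>\sqrt n\cdot\SNR\}$.
\end{remark}

\subsection{Why Does the Signal Survive at Every Node?}\label{sec:why}

After $l$ convolutions the features are $\mu P^ls+\sigma P^lg$. The matrix $P$ is close in spectral norm to a rank-two matrix $M$ with entries at most $2/n$. Consequently the rows of $P^l$ shrink rapidly in Euclidean norm, down to about $n^{-1/2}$ (Lemma~\ref{lem:row}). These norms are the standard deviations of the entries of $P^lg$.

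For the signal, we want the neighbors of a node $i$ to be a fair sample of the entries of $P^ls$. Bernstein's inequality says that they are, provided the entries are computed with $i$ deleted. The deletion perturbs each layer by a vector of small Euclidean norm, and the same row estimate shows that later layers damp this perturbation much faster than they damp the signal. So $P$ acts on the signal as $M$ does, up to an error that is small \emph{relative to the current signal}. Since $M$ maps every vector to one that is constant on each class, these relative errors do not accumulate (Lemma~\ref{lem:signal}).

Finally, once all signs are correct, attention raises the weights of intra-class neighbors and lowers the others. It cannot spoil a sign that plain averaging gets right.

\subsubsection{Discussions}\label{sec:disc}

The final deduction in \citet[Appendix~J]{ma} is brief, but it rests on four other results: their one-layer mean formula, their single-layer classification theorem, the variance bound of \citet[Theorem~2]{wu}, and a diameter bound for random graphs. Three of these need further justification in the form in which they are used. The mean formula is approximate, and it is iterated without tracking the error. The variance bound is stated for a fixed depth, with a constant depending on that depth. The single-layer theorem concerns features that, given the labels, are independent of each other and of the graph, which is no longer so after convolution. The proof below uses none of the four results, so these issues do not arise.

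\section{Conclusion}

Perfect node classification by multi-layer GATs follows from a row estimate for the random walk and a leave-one-out induction. The proof also shows that, when the structure noise is bounded, averaging alone accounts for the gain from depth. Our result is asymptotic and its constants are not optimized. We have not revisited the results of \citet{ma} on one-layer moments and over-smoothing, and we do not determine the best factor $n^{o(1)}$ in Eqn.~\ref{eq:snr}.

\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2020)]{abbe}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48(3):1452--1474, 2020.

\bibitem[Becchetti et~al.(2015)]{becchetti}
L.~Becchetti, A.~Clementi, E.~Natale, F.~Pasquale, and L.~Trevisan. Find your place: Simple distributed algorithms for community detection. arXiv:1511.03927, 2015.

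\bibitem[Chen et~al.(2026)]{chen26}
Q.~Chen, W.~Li, M.~Qin, and J.~Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572, 2026.

\bibitem[Chen et~al.(2019)]{chen19}
Y.~Chen, J.~Fan, C.~Ma, and K.~Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics}, 47(4), 2019.

\bibitem[Deng et~al.(2020)]{deng}
S.~Deng, S.~Ling, and T.~Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780, 2020.

\bibitem[Deshpande et~al.(2018)]{csbm}
Y.~Deshpande, A.~Montanari, E.~Mossel, and S.~Sen. Contextual stochastic block models. arXiv:1807.09596, 2018.

\bibitem[Fountoulakis et~al.(2023)]{retro}
K.~Fountoulakis, A.~Levi, S.~Yang, A.~Baranwal, and A.~Jagannath. Graph attention retrospective. \emph{Journal of Machine Learning Research}, 24:1--52, 2023.

\bibitem[Kipf and Welling(2017)]{kipf}
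T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.

\bibitem[Ma et~al.(2025)]{ma}
Z.~Ma, Q.~Zhang, B.~Zhou, Y.~Zhang, S.~Hu, and Z.~Wang. Graph attention is not always beneficial: A theoretical analysis of graph attention mechanisms via contextual stochastic block models. In \emph{ICML}, PMLR 267:42252--42292, 2025. arXiv:2412.15496.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Veli\v{c}kovi\'c et~al.(2018)]{gat}
P.~Veli\v{c}kovi\'c, G.~Cucurull, A.~Casanova, A.~Romero, P.~Li\`o, and Y.~Bengio. Graph attention networks. In \emph{ICLR}, 2018.

\bibitem[Wang et~al.(2024)]{wang}
R.~Wang, A.~Baranwal, and K.~Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987, 2024.

\bibitem[Wu et~al.(2022)]{wu}
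X.~Wu, Z.~Chen, W.~Wang, and A.~Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. arXiv:2212.10701, 2022.

\bibitem[Zhong and Boumal(2017)]{zhong}
Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. arXiv:1703.06605, 2017.

\end{thebibliography}

\appendix

\section{Outline of Appendices}

Appendix~\ref{app:pre} fixes notation and lists the concentration events. Appendix~\ref{app:thm} deduces Theorem~\ref{thm} from two deterministic consequences of these events. Appendix~\ref{app:lem} proves the three lemmas. Throughout, Assumption~1 holds and $n$ is sufficiently large in terms of its constants.

\section{Preliminaries for Proofs}\label{app:pre}

Define
\[
d\triangleq\frac{n(p+q)}2,\quad
\lambda\triangleq\frac{p-q}{p+q},\quad
\rho\triangleq\frac{\lambda}{4},\quad
\delta\triangleq(\log n)^{-1/4},\quad
M\triangleq\frac{\one\one^T+\lambda ss^T}{n},\quad
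R\triangleq P-M.
\]
Then $0\le M_{ij}\le2/n$, and $\E[\A_{ij}\mid s]=dM_{ij}$ for $i\ne j$. Assumption~1 and the choice of $L$ give
\begin{equation}\label{eq:scales}
d=\Omega(\log^2n),\qquad \rho=\Theta(1),\qquad \rho^L=n^{-o(1)},\qquad \delta^{L+1}\le n^{-1/2}\le\delta^L .
\end{equation}

Let $Q_i$ be the convolution that ignores node $i$: set column $i$ of $\A$ to zero, and divide each nonzero row by its sum. For $j\neq i$, the entry $(Q_i^ls)_j$ is the result of $l$ convolutions in the graph with $i$ deleted. It depends only on $s$ and on the edges not incident to $i$.

\begin{lemma}\label{lem:event}
The intersection $\Delta$ of the following events has probability $1-o(1)$.
\begin{enumerate}
\item $\Delta_1$: $|d_i-d|\le\delta d$ for all $i\in[n]$.
\item $\Delta_2$: $\|R\|\le\delta/2$.
\item $\Delta_3$: for all $i\in[n]$ and $0\le l\le L$, the vector $y=Q_i^ls$ satisfies $|(Ry)_i|\le\delta\|y\|_\infty$.
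\item $\Delta_4$: $|\sum_i d_is_i|\le d\,n^{3/4}$.
\end{enumerate}
\end{lemma}

The proof uses the matrix Bernstein inequality \citep[Theorem~1.4]{tropp} in the following two-sided form. Let $Z_k$ be finitely many independent, centered, symmetric $m\times m$ random matrices with $\|Z_k\|\le1$ and $\|\sum_k\E Z_k^2\|\le v$. Then, for $u>0$,
\begin{equation}\label{eq:bern}
\Pr\Big\{\Big\|\sum_kZ_k\Big\|\ge u\Big\}\le2m\exp\Big(-\frac{u^2}{2v+2u/3}\Big).
\end{equation}
The case $m=1$ is the usual scalar inequality.

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

The first lemma controls the noise and the second controls the signal.

\begin{lemma}\label{lem:row}
On $\Delta$, for $0\le l\le L$, every row of $P^l$ has Euclidean norm at most $4\delta^l$.
\end{lemma}

\begin{lemma}\label{lem:signal}
On $\Delta$, for $0\le l\le L$ and $i\in[n]$, we have $s_i(P^ls)_i\ge\rho^l/2$.
\end{lemma}

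Condition on a pair $(s,\A)$ in $\Delta$, and let $l\in\{L-1,L\}$. By Lemma~\ref{lem:row} and Eqn.~\ref{eq:scales}, each $(P^lg)_i$ is a centered Gaussian with standard deviation at most $4\delta^{L-1}\le4\sqrt{(\log n)/n}$. With probability at least $1-4/n$, all $2n$ of these variables lie within $2\sqrt{\log n}$ standard deviations of zero. Since $\rho=1/(4\Ss)$, Lemma~\ref{lem:signal} and Eqn.~\ref{eq:snr} then give
\[
s_i(P^lX)_i\ \ge\ \frac{\mu\rho^L}{2}-\frac{8\sigma\log n}{\sqrt n}\ >\ 0
\qquad\text{for all } i\in[n],\ l\in\{L-1,L\}.
\]
In particular, $X^{L-1}=P^{L-1}X$ has sign vector $s$. The last layer therefore gives the edge $ij$ the score $t_Ls_is_j$, and $s_i$ times the numerator in Eqn.~\ref{eq:gat} equals
\[
\sum_{j\in\Ni}e^{t_Ls_is_j}\,s_is_j\,|X_j^{L-1}|
\ \ge\ \sum_{j\in\Ni}s_is_j\,|X_j^{L-1}|
\ =\ d_i\,s_i(P^LX)_i\ >\ 0.
\]
Hence $\operatorname{sgn}(X^L_i)=s_i$ for every $i$. By Lemma~\ref{lem:event}, the total failure probability is $o(1)$. \qed

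\section{Additional Proofs of Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:event}}

Let $\eta=(\log n)^{-1/3}$ and $W=\A-dM$. For $u=\eta d$, $v=2d$ and $m\le n$, the bound in Eqn.~\ref{eq:bern} is at most $2ne^{-\eta^2d/5}=n^{-\omega(1)}$. We apply it in three ways, noting that $np\le2d$ and $W_{ii}=-p$.
\begin{itemize}
\item Averaging over the labels, $d_i\sim\operatorname{Bin}(n-1,d/n)$. This gives $|d_i-d|\le\eta d+1$.
\item Given $s$, take the summands $W_{jk}(e_je_k^T+e_ke_j^T)$ for $j<k$. Their expected squares add up to a diagonal matrix with entries at most $np$. This gives $\|W\|\le\eta d+1$.
\item Let $y=Q_i^ls$, and condition on $s$ and the edges not incident to $i$. The entries $y_j$ with $j\ne i$ are now fixed, while the $W_{ij}$ with $j\neq i$ remain independent and centered. Take the summands $W_{ij}y_j/\max_{k\ne i}|y_k|$ for $j\ne i$, with $0/0=0$. This gives $|(Wy)_i|\le(\eta d+1)\|y\|_\infty$.
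\end{itemize}
By a union bound, these estimates hold for all $i\in[n]$ and $0\le l\le L$ with probability $1-o(1)$. Now
\[
R=D^{-1}W+(dD^{-1}-I)M,
\]
where $\|D^{-1}\|=O(1/d)$ and $\|dD^{-1}-I\|=O(\eta)$, and where $M$ has spectral norm and row sums at most $2$. Thus $\|R\|=O(\eta)$ and $|(Ry)_i|=O(\eta)\|y\|_\infty$. Since $\eta=o(\delta)$, the events $\Delta_1,\Delta_2,\Delta_3$ follow.

For $\Delta_4$, write $\sum_id_is_i=\sum_{j<k}\A_{jk}(s_j+s_k)$. Each term is centered, by the symmetry $s\mapsto-s$, and has variance at most $4p$. Terms indexed by disjoint pairs are independent, and terms sharing one node have covariance at most $4p^2$. The sum therefore has variance at most $2n^2p+4n^3p^2=O(nd^2)$. By Chebyshev's inequality, $\Delta_4$ fails with probability $O(n^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:row}}

The case $l=0$ is clear. A row $\nu$ of $P^{l-1}$ is a probability vector, so the entries of $\nu M$ lie in $[0,2/n]$. By induction, $\Delta_2$ and Eqn.~\ref{eq:scales},
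\[
\|\nu P\|_2\le\|\nu R\|_2+\|\nu M\|_2\le\frac\delta2\cdot4\delta^{l-1}+\frac2{\sqrt n}\le4\delta^l,
\]
and $\nu P$ is the corresponding row of $P^l$. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}

Let $h_l=\|P^ls\|_\infty$, so that $h_0=1$. It suffices to prove, by induction on $l\le L$, that
\begin{equation}\label{eq:ind}
s_i(P^ls)_i\ge h_l/2\quad\text{for all }i\in[n],
\qquad\qquad
h_k\ge\rho h_{k-1}\quad\text{for all }1\le k\le l.
\end{equation}
This is clear for $l=0$. Assume it for some $l<L$, and write $x=P^ls$. Then
\begin{equation}\label{eq:split}
Px=\beta s+\alpha\one+Rx,\qquad\text{where}\quad
\beta=\frac{\lambda\,s^Tx}{n}\ge2\rho h_l,\qquad \alpha=\frac{\one^Tx}{n}.
\end{equation}
We show that the last two terms are small compared with $\beta$.

\paragraph{Bound on $\alpha$.}
Since $\one^TDP=\one^TD$, we have $\sum_id_ix_i=\sum_id_is_i$. Using $\Delta_1$, $\Delta_4$ and $h_l\ge\rho^L=n^{-o(1)}$, we obtain
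\[
|\alpha|\le\frac{|\sum_id_is_i|}{nd}+\delta h_l\le n^{-1/4}+\delta h_l\le2\delta h_l .
\]

\paragraph{Bound on $Rx$.}
Fix $i$, and write $Q=Q_i$ and $y=Q^ls$. All degrees are at least $2$, so $Q$ is stochastic and $0\le Q\le2P$ entrywise. By Lemma~\ref{lem:row}, the rows of $Q^k$ have Euclidean norm at most $4(2\delta)^k$ for $k\le L$.

For any vector $w$, the $j$-th entry of $(P-Q)w$ equals $(w_i-(Qw)_j)/d_j$ if $j\in\Ni$, and is zero otherwise. So $\Delta_1$ gives $\|(P-Q)w\|_2\le3\|w\|_\infty/\sqrt d$. Apply the Cauchy--Schwarz inequality to each entry of each term in the telescoping sum
\[
x-y=\sum_{k=0}^{l-1}Q^k\,(P-Q)P^{l-1-k}s .
\]
This yields
\[
\|x-y\|_\infty
\le\sum_{k=0}^{l-1}4(2\delta)^k\cdot\frac{3h_{l-1-k}}{\sqrt d}
\overset{(i)}{\le}\frac{12\,h_l}{\rho\sqrt d}\sum_{k\ge0}\Big(\frac{2\delta}{\rho}\Big)^k
\overset{(ii)}{\le}\delta h_l ,
\]
where $(i)$ uses $h_{l-1-k}\le\rho^{-k-1}h_l$ from Eqn.~\ref{eq:ind}, and $(ii)$ uses $\rho=\Theta(1)$, $\delta=o(1)$ and $d^{-1/2}=o(\delta)$. In particular, $\|y\|_\infty\le2h_l$. The absolute row sums of $R$ are at most $3$, so $\Delta_3$ gives
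\[
|(Rx)_i|\le|(Ry)_i|+3\|x-y\|_\infty\le5\delta h_l .
\]

\paragraph{Closing the induction.}
Substituting both bounds into Eqn.~\ref{eq:split} gives $\|Px-\beta s\|_\infty\le7\delta h_l\le\beta/3$. Thus every $s_i(P^{l+1}s)_i$ lies in $[2\beta/3,\,4\beta/3]$. Each of them is therefore at least $h_{l+1}/2$, and $h_{l+1}\ge2\beta/3\ge\rho h_l$. This is Eqn.~\ref{eq:ind} for $l+1$. \qed

\end{document}
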